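\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bx}{\hfill$\Box$}
\newcommand{\nit}[1]{\mathit{#1}}
\newcommand{\pP}{\mathtt{P}}
\newcommand{\pQ}{\mathtt{Q}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\nn}{\nit{null}}
\newcommand{\naf}{\nit{not}\ }
\newcommand{\Sol}{\nit{Sol}}
\newcommand{\Core}{\nit{Core}}
\newcommand{\sat}{\nit{sat}}
\newcommand{\inc}{\mathbf{inc}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}

\title{Exact Solution Programs and Tight Complexity\\ for Acyclic Networks of Data Exchange Peers}
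\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the null-based semantics of Bertossi and Bravo for acyclic networks of peers related by data exchange constraints and trust. Their logic programs are meant to specify the solutions for one peer, provided that its constraints are ref-acyclic, its referential constraints are simple, and the certain data of its neighbors have already been computed. We remove all three conditions: one disjunctive program with weak constraints specifies the solutions directly from the data stored in the network. For a fixed system, peer consistent query answering and solution checking are in $\Theta^P_3$, and they can be $\Theta^P_3$-complete already with two peers. This closes a gap between $\Pi^P_2$ and $\Pi^P_3$. The weak constraints can always be eliminated if and only if $\Sigma^P_2=\Pi^P_2$. For a single neighborhood they are not needed, and on an ordered domain we obtain exactly one stable model per neighborhood solution. Without an order this is impossible. For one fixed ref-acyclic peer, every correct program without weak constraints, whose only built-ins are $=$ and $\neq$, has $(n!)^{1-o(1)}$ stable models for a single solution, for infinitely many domain sizes $n$. The exponent is optimal.
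\end{abstract}

\section{Introduction}

A \emph{peer data exchange system} (PDES) is a network of relational databases linked by \emph{data exchange constraints} (DECs). Under the semantics of Bertossi and Bravo \cite{BB}, a peer combines its own data with those supplied by its neighbors and minimally repairs the result. It may delete tuples or insert tuples, possibly with SQL nulls, but it may not change the data of a neighbor that it trusts more than itself. The repairs determine the peer's \emph{solutions}. Their intersection, the \emph{core}, is what the peer supplies to others, and the query answers common to all of them are its \emph{peer consistent answers} (PCAs). The definition is recursive and assumes that the network is acyclic, as we do throughout.

The main result of \cite{BB}, its Proposition 6.1, identifies the solutions for a peer with the instances read off the stable models of a disjunctive logic program. It has three restrictions: (a) the DECs must be \emph{ref-acyclic}, i.e.\ no cycle of dependencies between predicates may pass through an existential quantifier; (b) the program is given only for \emph{simple} referential constraints, with one atom on each side; and (c) the cores of the neighbors must be supplied as facts. The same work shows that its program can be unsound when (a) fails. In fact, this can also happen when (a) holds.

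\begin{example}\label{ex:intro}
An isolated peer stores $D=\{T(a),R(a),S(a,b)\}$ and has the constraints
\[
R(x)\to\exists y\,S(x,y),\qquad T(x)\to R(x)\vee G(x),\qquad G(x)\wedge S(x,y)\to\mathbf{false}.
\]
They are ref-acyclic, and $D$ satisfies them, so $D$ is the only solution. However, deleting $R(a)$ is a reason to insert $G(a)$. This is a reason to delete $S(a,b)$, which is a reason to delete $R(a)$. The program of \cite{BB} accepts this circular justification and also returns $\{T(a),G(a)\}$ (cf.\ Example \ref{ex:bad}). \bx
\end{example}

In this work we prove a correspondence that needs none of (a)--(c). For arbitrary universal and referential DECs, a single program with weak constraints takes the data stored at the peers and specifies the solutions for a given peer (Proposition \ref{prop:global}). It is built from a local program without weak constraints, whose stable models on an ordered domain are in bijection with the repairs of a neighborhood (Proposition \ref{prop:local}).

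Our programs use two resources that are absent from the original one: weak constraints, and a linear order that is either given or guessed. Our second subject is whether they can be avoided.

For weak constraints the question is one of data complexity. When cores are not supplied, \cite[Section 5.4]{BB} leaves PCA between $\Pi^P_2$-hardness and membership in $\Pi^P_3$. We show that the exact class is $\Theta^P_3$, polynomial time with parallel queries to a $\Sigma^P_2$ oracle. Hardness holds with two peers, universal DECs, no nulls, and either trust relationship (Corollary \ref{cor:complete}). Weak constraints are dispensable exactly if $\Sigma^P_2=\Pi^P_2$ (Corollary \ref{cor:weak}).

For the order we obtain an unconditional answer. Guessing an order on $n$ elements multiplies the number of stable models by $n!$. We exhibit a ref-acyclic peer for which every correct program without weak constraints, and with only equality and inequality as built-ins, pays a factor $(n!)^{1-o(1)}$ for infinitely many $n$ (Proposition \ref{prop:order}). So no program of that kind can remove the defect in Example \ref{ex:intro} while keeping one stable model per solution.

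The local program applies saturation \cite{EG,EGM}. The global one uses the manifold technique of Faber and Woltran \cite{FW}, whose use for PDESs was suggested, without a construction, in \cite[Appendix A.4]{BB}.

Section \ref{sec:scenario} recalls the semantics, and Section \ref{sec:programs} presents the programs. Sections \ref{sec:complexity} and \ref{sec:order} deal with complexity and order, respectively. Related work and conclusions follow in Sections \ref{sec:related} and \ref{sec:concl}. The proofs are in Appendix \ref{app:proofs}.

\section{The PDES Scenario and its Semantics}\label{sec:scenario}

\subsection{Peers and constraints}

A PDES schema has finitely many peers $\pP$, with disjoint relational schemas $\mathcal S(\pP)$ over an infinite domain that contains the constant $\nn$. Built-ins are fixed relations decidable in polynomial time. An instance $\DD$ assigns a finite database $D(\pP)$ to each peer.

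A peer $\pP$ owns finite sets $\Sigma(\pP,\pQ)$ of DECs over $\mathcal S(\pP)\cup\mathcal S(\pQ)$, with union $\Sigma(\pP)$. If $\pQ\neq\pP$ and $\Sigma(\pP,\pQ)\neq\emptyset$, then $\pQ$ is a \emph{neighbor} of $\pP$, and $\pP$ trusts itself either \emph{less} than or the \emph{same} as $\pQ$. The neighbor relation is acyclic. The \emph{neighborhood schema} of $\pP$ is the union of its schema with those of its neighbors.

With universal quantifiers left implicit, a DEC is \emph{universal} (a UDEC) or \emph{referential} (an RDEC), of the respective forms
\[
\bigwedge_i R_i(\bar x_i)\to\bigwedge_k\bigvee_j A_{kj},
\qquad\qquad
\bigwedge_i R_i(\bar x_i)\to\Big(\exists\bar y\bigwedge_k A_k\Big)\vee\beta .
\]
Here the $A$'s are database or built-in atoms, and $\beta$ is a disjunction of built-ins. Each universal variable occurs in the antecedent, and each existential one in a database atom. Draw an edge from each antecedent predicate of a DEC to each database predicate in its consequent. A set of DECs is \emph{ref-acyclic} if no cycle contains an edge that comes from an RDEC.

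An instance satisfies a DEC $\psi$ if it classically satisfies the first-order rewriting $\psi^N$ of \cite[Section 4.3]{BB}. A variable is \emph{relevant} if it occurs at least twice, not counting tests for $\nn$. The rewriting exempts instantiations in which a relevant universal variable is $\nn$, and forbids $\nn$ as a value for a relevant existential variable. On null-free instances, $\psi^N$ is equivalent to $\psi$.

\subsection{Solutions}

Insertions into a neighborhood instance $D$ are bounded by a \emph{chase} $\nit{Ch}(D)$ \cite[Section 5.1]{BB}, which proceeds in parallel rounds. A violated instantiation of a DEC contributes the database atoms of its consequent, from all disjuncts, with $\nn$ for the existential variables and subject to the accompanying built-ins. RDECs with an existential variable in a join or a built-in contribute nothing. Thus $\nit{Ch}(D)$ is the limit of
\begin{equation}\label{eq:chase}
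C_0=D,\qquad C_{s+1}=C_s\cup\{R(\bar a)\mid C_s\models\gamma_R(\bar a)\},
\end{equation}
where the $\gamma_R$ are first-order formulas determined by $\Sigma(\pP)$. Only $\nn$ and constants from $D$ or the DECs occur in it. The quantifiers of $\gamma_R$ and $\psi^N$ may range over any set containing those constants.

Let $\Delta(J)$ be the symmetric difference of $J$ and $D$. For atoms $\alpha\ne\alpha'$, write $\alpha\sqsubset\alpha'$ if $\alpha$ arises from $\alpha'$ by replacing some arguments with $\nn$.

\begin{definition}\label{def:sol}
Let $D$ be a neighborhood instance for $\pP$.

(a) $J$ is \emph{admissible} if $J\subseteq\nit{Ch}(D)$, $J$ satisfies $\Sigma(\pP)$, and $J$ agrees with $D$ on the \emph{protected} predicates, those of the neighbors that $\pP$ trusts more than itself.

(b) $J'\prec_D J$ if $J'\neq J$ and, for each $\alpha\in\Delta(J')\sm\Delta(J)$, there is $\alpha'\in\Delta(J)\sm\Delta(J')$ with $\alpha\sqsubset\alpha'$. A \emph{neighborhood solution} is an admissible $J$ with no admissible $J'\prec_D J$.

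(c) $\Sol(\pP,\DD)$ consists of the restrictions to $\mathcal S(\pP)$ of the neighborhood solutions for $D(\pP)\cup\bigcup_{\pQ}\Core(\pQ,\DD)$, where $\pQ$ ranges over the neighbors of $\pP$. Here $\Core(\pQ,\DD)$ is $\bigcap\Sol(\pQ,\DD)$ if $\pQ$ has a solution, and $\{\inc_\pQ\}$ otherwise. The atom $\inc_\pQ$ is protected, and it switches off the DECs in $\Sigma(\pP,\pQ)$.

(d) If $\pP$ has a solution, its PCAs to a query are the answers that hold in all its solutions. Otherwise its only PCA is $\inc_\pP$. \bx
\end{definition}

When no nulls are involved, $J'\prec_D J$ just means $\Delta(J')\subsetneq\Delta(J)$.

\begin{remark}
This is the semantics of \cite{BB}, with containment in the chase required explicitly, as stipulated at the end of its Section 5.1. Three points help in comparing the formulations.

First, inside the chase, (b) is the strict part of the relation in \cite[Definition 5.3]{BB}. Indeed, (b) cannot hold in both directions, as one sees by taking a $\sqsubset$-maximal atom on which $J$ and $J'$ differ.

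Second, it is harmless to compare $J$ only with admissible instances. An instance outside the chase is never strictly closer in the sense of that definition. Also, if $J'\prec_D J$, then $J'$ changes no predicate that $J$ leaves unchanged.

Third, \cite[Remark 5.1(c)]{BB} describes a Datalog version of the chase, in which an instantiation contributes atoms whenever its antecedent holds. That version can be larger, but it also has the form (\ref{eq:chase}). All our results hold for both versions. \bx
\end{remark}

\section{Answer Set Programs for the Solutions}\label{sec:programs}

A \emph{program} is a finite, function-free disjunctive program with default negation, built-ins and program constraints, under the stable model semantics \cite{GL}. It has no aggregates, and it has weak constraints only when we say so. For each $R\in\mathcal S(\pP)$ there is an output predicate, and $D_M$ denotes the instance that the output predicates describe in a model $M$.

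\begin{example}\label{ex:bad}
(Example \ref{ex:intro} continued) In the program of \cite[Definition 6.1]{BB}, the annotations $\mathbf t$ and $\mathbf f$ mean ``inserted'' and ``deleted''. The annotation $\mathbf t^\star$ is derived for atoms that are stored or inserted, and $\mathbf f^\star$ for atoms that are not stored or are deleted. The ground repair rules that matter are
\begin{align*}
R(a,\mathbf f)\vee S(a,\nn,\mathbf t)&\leftarrow R(a,\mathbf t^\star),\ \naf\nit{aux}(a).\\
\nit{aux}(a)&\leftarrow S(a,b,\mathbf t^\star),\ \naf S(a,b,\mathbf f).\\
T(a,\mathbf f)\vee R(a,\mathbf t)\vee G(a,\mathbf t)&\leftarrow T(a,\mathbf t^\star),\ R(a,\mathbf f^\star),\ G(a,\mathbf f^\star).\\
G(a,\mathbf f)\vee S(a,b,\mathbf f)&\leftarrow G(a,\mathbf t^\star),\ S(a,b,\mathbf t^\star).
\end{align*}
Close the facts, together with $R(a,\mathbf f)$, $G(a,\mathbf t)$ and $S(a,b,\mathbf f)$, under the annotation and interpretation rules. The result is a model $M$ without $\nit{aux}(a)$. A model of the reduct that is contained in $M$ must contain these three updates, by the first, third and fourth rules in turn. So $M$ is stable, although $D_M=\{T(a),G(a)\}$ is not a solution. Hence \cite[Proposition 6.1]{BB} does not hold as stated, and we do not use it. \bx
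\end{example}

\subsection{From formulas to rules}

Fix a finite set $V_0$ of at least two constants that contains $\nn$ and the constants in the DECs. Let $V$ be the union of $V_0$ with the active domain of the input, and let $\nit{dom}$ be the predicate that lists $V$. \emph{Every rule below has an implicit body atom $\nit{dom}(v)$ for each of its variables $v$.}

\emph{Order facts} describe a linear order on $V$ by means of predicates $\nit{first}$, $\nit{last}$ and $\nit{succ}$. They can be replaced by the following program $\nit{Ord}$:
\[
\begin{array}{ll}
\nit{lt}(x,y)\vee\nit{lt}(y,x)\leftarrow x\neq y. & \leftarrow\nit{lt}(x,y),\nit{lt}(y,z),\nit{lt}(z,x).\\
\nit{gap}(x,z)\leftarrow\nit{lt}(x,y),\nit{lt}(y,z).\qquad & \nit{succ}(x,y)\leftarrow\nit{lt}(x,y),\naf\nit{gap}(x,y).\\
\nit{later}(y)\leftarrow\nit{lt}(x,y). & \nit{first}(x)\leftarrow\naf\nit{later}(x).\\
\nit{earlier}(x)\leftarrow\nit{lt}(x,y). & \nit{last}(x)\leftarrow\naf\nit{earlier}(x).
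\end{array}
\]
We use saturation \cite{EG,EGM} in the following form.

\begin{definition}\label{def:sat}
Let $\varphi$ be a first-order sentence over input predicates, built-ins, and two disjoint lists $X,Y$ of further predicates. Put it in negation normal form. The program $\Pi[\varphi;X,Y]$ contains:
\begin{enumerate}
\item For each predicate $Z$ in $X$ or $Y$, the rule $Z(\bar x)\vee Z^-(\bar x)\leftarrow$, where $Z^-$ is new.
\item For each subformula $\chi$, rules for a new predicate $t_\chi$ whose arguments are the free variables $\bar x$ of $\chi$. (We display arguments only when needed.)
\begin{itemize}
\item For a literal $\chi$, the rule $t_\chi\leftarrow\chi$. In its body, $\neg Z$ is written $Z^-$ for $Z$ in $X$ or $Y$, and $\neg E$ is written $\naf E$ for an input predicate $E$.
\item For $\chi=\eta\wedge\theta$, the rule $t_\chi\leftarrow t_\eta,t_\theta$.
\item For $\chi=\eta\vee\theta$, the rules $t_\chi\leftarrow t_\eta$ and $t_\chi\leftarrow t_\theta$.
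\item For $\chi=\exists y\,\eta$, the rule $t_\chi\leftarrow t_\eta$.
\item For $\chi=\forall y\,\eta$, with a new predicate $a_\chi$, the rules
\begin{align*}
a_\chi(\bar x,y)&\leftarrow\nit{first}(y),\ t_\eta(\bar x,y).\\
a_\chi(\bar x,z)&\leftarrow a_\chi(\bar x,y),\ \nit{succ}(y,z),\ t_\eta(\bar x,z).\\
t_\chi(\bar x)&\leftarrow a_\chi(\bar x,y),\ \nit{last}(y).
\end{align*}
\end{itemize}
\item Writing $\sat$ for $t_\varphi$, the rules $Z(\bar x)\leftarrow\sat$ and $Z^-(\bar x)\leftarrow\sat$, for each $Z$ in $Y$.
\item The program constraint $\leftarrow\naf\sat$. \bx
\end{enumerate}
\end{definition}

Given order facts, its stable models correspond bijectively to the interpretations of $X$ over $V$ that satisfy $\forall Y\varphi$ (Lemma \ref{lem:sat}).

\subsection{The program for a neighborhood}

An instance $J$ is represented in formulas by a copy $J_R$ of each predicate $R$. Let $\ell$ be the number of predicates in the neighborhood schema, including the $\inc_\pQ$, plus their maximum arity. Since $|V|\geq2$, there are fewer than $|V|^\ell$ ground atoms. So the rounds of the chase can be numbered by $\ell$-tuples in lexicographic order. The first tuple and the successor relation on tuples are defined from the order facts by formulas $\nit{zero}$ and $\nit{next}$.

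For predicates $C_R(\bar t,\bar x)$, let $C[\bar t]$ be the instance obtained by fixing $\bar t$. A superscript on a formula indicates the instance in which it is evaluated. Define:
\begin{align*}
\nit{Chase}(D,C):\quad&\forall\bar t\,\big(\nit{zero}(\bar t)\to C[\bar t]=D\big)\ \wedge\\
&\forall\bar s\,\bar t\,\Big(\nit{next}(\bar s,\bar t)\to\bigwedge_R\forall\bar x\,\big(C_R(\bar t,\bar x)\leftrightarrow (C_R(\bar s,\bar x)\vee\gamma_R^{C[\bar s]}(\bar x))\big)\Big),\\
\nit{Adm}(D,C,J):\quad&\exists\bar t\,(J\subseteq C[\bar t])\ \wedge\bigwedge_{R\text{ protected}}J_R=D_R\ \wedge\bigwedge_{\psi\in\Sigma(\pP)}(\psi^N)^J,\\
\nit{Best}(D,C,J,J'):\quad&\nit{Adm}(D,C,J)\wedge\neg\big(\nit{Adm}(D,C,J')\wedge J'\prec_D J\big).
\end{align*}
These are first-order formulas. In particular, Definition \ref{def:sol}(b) quantifies only over tuples, and $\sqsubset$ is expressible with equality and $\nn$.

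\begin{definition}
The \emph{local program} $\Pi^{\nit{loc}}(\pP)$ is
\[
\Pi\big[\nit{Chase}(D,C)\wedge\nit{Best}(D,C,J,J');\ (C,J),\ J'\big].
\]
Its output predicates are the $J_R$ with $R\in\mathcal S(\pP)$. \bx
\end{definition}

\begin{proposition}\label{prop:local}
Let $\pP$ have arbitrary UDECs, RDECs and trust relationships, and let $D$ be a neighborhood instance. With $D$ and order facts, the stable models of $\Pi^{\nit{loc}}(\pP)$ are in bijection, through the predicates $J_R$, with the neighborhood solutions for $D$. With $\nit{Ord}$ in place of the order facts, every stable model represents a neighborhood solution, and each neighborhood solution is represented by exactly $|V|!$ stable models. \bx
\end{proposition}

\subsection{The program for the whole system}

A core depends on all the solutions for a peer, but a stable model has to represent it in polynomial space. To do so, we keep one witness solution for each atom \emph{outside} the core.

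List the peers reachable from $\pP$ as $\pQ_1,\dots,\pQ_r=\pP$, each after all its neighbors. The \emph{tags} of a peer $\pQ$ are the ground $\mathcal S(\pQ)$-atoms over $V$, and an extra symbol $\star$ that belongs to no instance. For each tag $u$ the program guesses a bit $\nit{on}_\pQ(u)$ and a neighborhood instance $W^u_\pQ$. Finitely many predicates suffice, because for the tags $R(\bar a)$ we can carry $\bar a$ in additional arguments.

The bits define a tentative core $K_\pQ$ and a tentative neighborhood instance $E_\pQ$:
\[
K_\pQ=\begin{cases}\{u\neq\star\mid\neg\nit{on}_\pQ(u)\}&\text{if }\nit{on}_\pQ(\star),\\ \{\inc_\pQ\}&\text{otherwise,}\end{cases}
\qquad
E_\pQ=D(\pQ)\cup\bigcup_{\pQ'\text{ neighbor of }\pQ}K_{\pQ'}.
\]
Both have quantifier-free definitions, which we substitute into the formulas above. Let $\Phi$ be the conjunction, over $\pQ=\pQ_1,\dots,\pQ_r$, of
\begin{equation}\label{eq:global}
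\nit{Chase}_\pQ(E_\pQ,C_\pQ)\ \wedge\ \forall u\,\Big(\nit{on}_\pQ(u)\to\big(u\notin W^u_\pQ\wedge\nit{Best}_\pQ(E_\pQ,C_\pQ,W^u_\pQ,J'_\pQ)\big)\Big).
\end{equation}

\begin{definition}\label{def:global}
The \emph{global program} $\Pi^{\nit{glob}}(\pP)$ consists of $\Pi[\Phi;X,Y]$, where $X$ lists all the $\nit{on}$, $W$ and $C$ predicates and $Y$ lists all the $J'$ predicates, and the weak constraints \cite{BLR}
\[
\Leftarrow\nit{on}^-_{\pQ_i}(u),\qquad i=1,\dots,r,
\]
of weight $1$ and with priority decreasing in $i$. That is, the \emph{cost} of a stable model is $(c_1,\dots,c_r)$, where $c_i$ counts the tags of $\pQ_i$ that are off. A stable model is \emph{optimal} if its cost is lexicographically least.

The output $D_M$ is the restriction of $W^\star_\pP$ to $\mathcal S(\pP)$. A model \emph{reports inconsistency} if it contains $\nit{on}^-_\pP(\star)$. \bx
\end{definition}

The program depends only on the schema of the system and on $\pP$. The following is our main correspondence.

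\begin{proposition}\label{prop:global}
Consider an acyclic PDES with arbitrary UDECs, RDECs and trust relationships, a peer $\pP$, and an instance $\DD$. Add to $\Pi^{\nit{glob}}(\pP)$ the facts of $\DD$, and either order facts or $\nit{Ord}$. Then optimal stable models exist. If $\Sol(\pP,\DD)=\emptyset$, all of them report inconsistency. Otherwise none does, and
\[
\Sol(\pP,\DD)=\{D_M\mid M\text{ is an optimal stable model}\}.\tag*{$\Box$}
\]
\end{proposition}

In particular, PCAs are obtained by cautious reasoning over the optimal stable models.

\begin{example}
Let $\pQ$ store $\{F(a),F(b)\}$ under the constraint $F(x)\wedge F(y)\to x=y$. Let $\pP$ store nothing, trust $\pQ$ more than itself, and own the DEC $F(x)\to H(x)$. A stable model may turn on the tag $\star$ of $\pQ$ and leave $F(a)$ off. It then offers $F(a)$ to $\pP$, which imports $H(a)$. This model is not optimal, since the solution $\{F(b)\}$ allows the tag $F(a)$ to be turned on. In every optimal model, $K_\pQ=\emptyset$ and $D_M=\emptyset$. \bx
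\end{example}

\section{Complexity of Solutions and Peer Consistent Answers}\label{sec:complexity}

The class $\Theta^P_3$ contains the problems decidable in polynomial time with one round of parallel queries to a $\Sigma^P_2$ oracle (cf.\ \cite{Wagner}). It is closed under complement, and $\Sigma^P_2\cup\Pi^P_2\subseteq\Theta^P_3\subseteq\Sigma^P_3\cap\Pi^P_3$.

\begin{definition}
Fix an acyclic PDES schema, a peer $\pP$, and a query that can be evaluated in polynomial time. The problem $\mathsf{Solution}$ asks, given $\DD$ and $J$, whether $J\in\Sol(\pP,\DD)$. The problem $\mathsf{PCA}$ asks, given $\DD$ and $\bar c$, whether $\bar c$ is a PCA to the query from $\pP$. \bx
\end{definition}

\begin{proposition}\label{prop:upper}
$\mathsf{Solution}$ and $\mathsf{PCA}$ belong to $\Theta^P_3$. \bx
\end{proposition}

Conversely, two peers can decide any $\Theta^P_3$ property of ordered data, after a very simple encoding. An \emph{ordered structure} is a finite relational structure with at least two elements, none of them $\nn$, whose relations include order facts.

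\begin{proposition}\label{prop:simulate}
Let $L$ be an isomorphism-closed class of ordered structures that belongs to $\Theta^P_3$. There is a schema with two peers $\pP,\pQ$ and only UDECs, with the following property under either trust relationship from $\pP$ to $\pQ$.

For an ordered structure $A$, let $\DD_A$ be the instance in which $\pP$ stores one fact $\nit{Goal}(c)$, and $\pQ$ stores the universe, equality and relations of $A$, their complements, and two full relations over the universe. Then
\[
A\in L\iff c\text{ is a PCA to }\nit{Goal}(z)\text{ from }\pP\iff\emptyset\notin\Sol(\pP,\DD_A).\tag*{$\Box$}
\]
\end{proposition}

\begin{corollary}\label{cor:complete}
For either trust relationship there is a fixed two-peer schema, with only UDECs, for which $\mathsf{Solution}$, and $\mathsf{PCA}$ for an atomic query, are $\Theta^P_3$-complete, even on null-free instances. \bx
\end{corollary}

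So the second peer raises the worst-case complexity from the local bound $\Pi^P_2$ of \cite{BB} to $\Theta^P_3$, and no fixed number of further peers raises it again.

\begin{corollary}\label{cor:weak}
The following are equivalent: (a) $\Sigma^P_2=\Pi^P_2$. (b) For every acyclic PDES schema and peer $\pP$ there is a program without weak constraints such that, for every $\DD$ given with order facts, $\Sol(\pP,\DD)=\{D_M\mid M\text{ is a stable model}\}$. \bx
\end{corollary}

\section{Programs without an Order}\label{sec:order}

A program is \emph{order-free} if it has no weak constraints, its only built-ins are $=$ and $\neq$, and it receives only the database and its $\nit{dom}$ facts. It may use any constants and auxiliary predicates, and it may guess an order. It \emph{specifies} an isolated peer if, on every database, the instances $D_M$ of its stable models are exactly the solutions.

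\begin{example}\label{ex:band}
Let $\pP_0$ be an isolated peer with the constraints
\begin{align}
R(x,y)&\to\exists z\,S(x,y,z),\label{c:total}\\
R(x,w)&\to\exists y\exists z\,U(x,y,z),\label{c:wit}\\
U(x,y,z)&\to S(x,y,z),\label{c:incl}\\
S(x,y,z)\wedge S(x,y,z')&\to z=z',\label{c:fd}\\
S(x,x,z)&\to z=x,\label{c:idem}\\
S(x,y,p)\wedge S(u,v,q)\wedge S(p,q,z)&\to S(x,v,z),\label{c:band}\\
T(x)\wedge T(y)&\to R(x,y)\vee G(x),\label{c:or}\\
G(w)\wedge S(x,y,z)&\to\mathbf{false},\label{c:den}\\
U(x,y,z)\wedge S(x,y,x)&\to G(x).\label{c:gen}
\end{align}
Its two RDECs are simple. It is ref-acyclic, because the only cycle is the loop at $S$ from (\ref{c:band}).

For $n\geq3$, let $[n]$ be a set of $n$ non-null constants. Let $D_n$ contain all the $T$-, $R$- and $S$-atoms over $[n]$, and all the $U$-atoms over $[n]$ with three distinct arguments. Put $J_n=\{T(i),G(i)\mid i\in[n]\}$.

To improve on $J_n$, a repair must use $S$ to arrange $[n]$ in a rectangle with at least two rows and two columns. Consequently, $J_n$ is a solution for $D_n$ exactly when $n$ is prime (Lemma \ref{lem:prime}). \bx
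\end{example}

\begin{proposition}\label{prop:order}
Let $\Pi$ be an order-free program that specifies $\pP_0$, and let $\varepsilon>0$. Take the elements of $[n]$ to be constants that do not occur in $\Pi$. For every sufficiently large prime $n$, the program $\Pi$ has more than $n!/n^{\varepsilon n}$ stable models $M$ on $D_n$ with $D_M=J_n$. \bx
\end{proposition}

The lower bound is thus $(n!)^{1-o(1)}$. On the other hand, $\Pi^{\nit{loc}}(\pP_0)\cup\nit{Ord}$ is order-free, and with $|V_0|=2$ it has $(n+2)!=(n!)^{1+o(1)}$ such models. The exponent is therefore optimal. Since $\pP_0$ is isolated, the result also applies to repair programs for single databases.

The idea of the proof is that a stable model with few isomorphic copies has many automorphisms. These force it to contain interchangeable blocks of constants, and the blocks can be replicated without losing stability. This produces the output $J_{n'}$ for a composite $n'$.

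\section{Related Work}\label{sec:related}

Repairs and consistent answers originate in \cite{ABC}. Null-based repairs, and programs for them under an acyclicity condition, were developed in \cite{BB06} and extended to peers in \cite{BB}. We know of no later work that determines the complexity of the global semantics. For a single database with universal constraints, $\Pi^P_2$-completeness of consistent query answering is due to Staworko and Chomicki \cite{SC}. Proposition \ref{prop:simulate} uses a core to deliver polynomially many answers of that complexity at once, and combines them by the census argument of bounded query complexity \cite{Hem,Wagner}.

Saturation is due to Eiter and Gottlob \cite{EG}. Eiter, Gottlob and Mannila \cite{EGM} combined it with a guessed order to express all $\Sigma^P_2$ properties in disjunctive Datalog. Definition \ref{def:sat} and Lemma \ref{lem:sat} are a version of their method, and Proposition \ref{prop:local} is an application of it. Proposition \ref{prop:order} shows that the redundancy introduced by the guessed order is essentially unavoidable. Its group-theoretic part rests on a theorem of Kempe, Pyber and Shalev \cite{KPS} and on a classical double commutator argument.

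Faber and Woltran \cite{FW} compute the consequences of a program inside another program, using one copy per atom and weak constraints. Our tags follow that idea. The priorities in Definition \ref{def:global} allow it to be iterated through a network in which the input, the chase, and even the consistency of a peer depend on earlier cores.

Recently, Bienvenu et al.\ \cite{BBJM} used answer set programming with quantifiers for globally-optimal repairs of prioritized data. Their improvement relation has a form similar to $\prec_D$. They consider deletions from a single knowledge base, and obtain the intersection of its repairs by testing the facts individually.

\section{Conclusions}\label{sec:concl}

In an acyclic network, the solutions for a peer are specified by one disjunctive program with weak constraints, for all universal and referential DECs. Solution checking and peer consistent query answering have worst-case data complexity exactly $\Theta^P_3$. Weak constraints are needed unless the polynomial hierarchy collapses to its second level. Programs that have neither weak constraints nor an order must, for some peers, be about as redundant as those that guess an order.

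Our programs use predicates of higher arity than those of \cite{BB}, and we make no claim about their performance on solvers. The global program may represent a solution several times even on an ordered domain, because its witnesses are not unique. Cyclic networks lie outside the semantics considered here.

\appendix
\section{Proofs of Results}\label{app:proofs}

\subsection{Correctness of the programs}

Fix an input with order facts. Let $\Pi^+$ consist of the input and the ground rules from items 1--3 of Definition \ref{def:sat}, with built-ins and negated input atoms evaluated. It is a positive program.

We use $X$ and $Y$ also for interpretations over $V$. An interpretation is \emph{encoded} by the atoms $Z(\bar a)$ for its true tuples and $Z^-(\bar a)$ for its false ones. Let $N_{X,Y}$ be the closure, under items 2 and 3, of the input and the encodings of $X$ and $Y$. Let $M_X$ be the closure of the input, the encoding of $X$, and all the atoms $Z(\bar a),Z^-(\bar a)$ with $Z$ in the list $Y$.

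\begin{lemma}\label{lem:sat}
(a) $N_{X,Y}$ and $M_X$ are models of $\Pi^+$, and $\sat\in N_{X,Y}$ iff $\varphi(X,Y)$ holds.

(b) The minimal models of $\Pi^+$ that contain $\sat$ are exactly the $M_X$ for which $\forall Y\varphi(X,Y)$ holds. They are the stable models of $\Pi[\varphi;X,Y]$, and they are distinct for distinct $X$.
\end{lemma}

\begin{proof}
Both sets satisfy item 1 and are closed under the other rules, so they are models.

Close the input and the two encodings under item 2 alone. By induction on $\chi$, the result contains $t_\chi(\bar a)$ iff $\chi(\bar a)$ is true. In the case $\chi=\forall y\,\eta$, an induction along the order shows that $a_\chi(\bar a,b)$ is derived iff $\eta(\bar a,b')$ holds for all $b'\leq b$. If $\varphi(X,Y)$ is false, item 3 never applies, and $\sat\notin N_{X,Y}$. If it is true, then $\sat\in N_{X,Y}=M_X$. This proves (a).

Every model of $\Pi^+$ includes some $N_{X,Y}$, so the minimal models are the minimal sets among the $N_{X,Y}$. Moreover, $N_{X',Y}\subseteq M_X$ iff $X'=X$. A minimal model containing $\sat$ is therefore some $M_X$ for which no $N_{X,Y}$ omits $\sat$. Conversely, if no $N_{X,Y}$ omits $\sat$, they all equal $M_X$, which is then minimal.

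Input predicates occur in no rule head, so item 4 selects exactly these models as the stable ones. Finally, $X$ can be read off $M_X$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
By induction along $\nit{next}$, exactly one $C$ satisfies $\nit{Chase}(D,C)$, namely the sequence (\ref{eq:chase}). This sequence is increasing, and it reaches $\nit{Ch}(D)$ by the choice of $\ell$. For this $C$, the formula $\nit{Adm}(D,C,J)$ says that $J$ is admissible. All admissible instances lie over $V$, so $\forall J'\,\nit{Best}(D,C,J,J')$ says that $J$ is a neighborhood solution. Lemma \ref{lem:sat} gives the bijection.

The first two rules of $\nit{Ord}$ choose a tournament on $V$ without directed triangles, that is, a linear order. The other rules are stratified and derive its order facts. So $\nit{Ord}$ has one stable model per linear order.

Now use the splitting theorem \cite{LT}: if no head predicate of $\Pi_2$ occurs in $\Pi_1$, the stable models of $\Pi_1\cup\Pi_2$ are the stable models of $M\cup\Pi_2$, for $M$ a stable model of $\Pi_1$. Taking $\Pi_1$ to be $\nit{Ord}$ with the input facts, we obtain one copy of the bijection for each of the $|V|!$ orders.
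\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:global}]
Fix order facts. In (\ref{eq:global}), the quantifier $\forall u$ commutes with the universal quantification over $J'_\pQ$. So, by Lemma \ref{lem:sat} and the preceding proof, the stable models correspond to the guesses in which, for every $\pQ$:
\begin{itemize}
\item[(i)] $C_\pQ$ is the chase sequence of $E_\pQ$; and
\item[(ii)] for each tag $u$ that is on, $W^u_\pQ$ is a neighborhood solution for $E_\pQ$ that omits $u$.
\end{itemize}
By induction along $\pQ_1,\dots,\pQ_r$, all the actual neighborhood solutions and cores lie over $V$. Call a tag of $\pQ$ \emph{valid} if some member of $\Sol(\pQ,\DD)$ omits it. In particular, $\star$ is valid iff $\pQ$ has a solution. If exactly the valid tags of $\pQ$ are on, then $K_\pQ=\Core(\pQ,\DD)$, whether or not $\pQ$ has a solution.

Call a stable model \emph{exact} if exactly the valid tags are on at every peer. Exact models exist. Indeed, with these bits each $E_\pQ$ is the actual neighborhood instance of $\pQ$, so each valid tag has a witness as required by (ii). All exact models have the same cost.

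Let $M$ be a stable model that is not exact, and let $\pQ_i$ be the first peer at which exactness fails. The neighbors of $\pQ_i$ come earlier, so $E_{\pQ_i}$ is its actual neighborhood instance. By (ii), every tag of $\pQ_i$ that is on is valid. Hence the tags that are on form a proper subset of the valid ones. The cost of $M$ agrees with that of an exact model before position $i$, and is larger at position $i$. It follows that the optimal models are precisely the exact ones.

An exact model reports inconsistency iff $\pP$ has no solution. If $\pP$ has a solution, the only condition on $W^\star_\pP$ is that it be a neighborhood solution for the actual neighborhood instance. Its restrictions are therefore exactly the members of $\Sol(\pP,\DD)$.

The optimal cost does not depend on the order, so the version with $\nit{Ord}$ follows by splitting.
\end{proof}

\subsection{Complexity}

We use Stockmeyer's theorem \cite{Sto}: an isomorphism-closed class of finite structures is in $\Sigma^P_2$ iff it is defined by a sentence $\exists X\forall Y\varphi$, with $X,Y$ lists of relation variables and $\varphi$ first-order.

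\begin{proof}[Proof of Proposition \ref{prop:upper}]
The program $\Pi^{\nit{glob}}(\pP)$ is fixed, so its grounding has polynomial size, and stability of a given model is in coNP. Since $r$ is fixed and there are polynomially many tags, there are polynomially many possible costs.

For each cost, ask whether there is a stable model $M$ of that cost. Ask also whether there is one that reports inconsistency, and whether there is one with $D_M=J$ (for $\mathsf{Solution}$) or with $\bar c$ not an answer in $D_M$ (for $\mathsf{PCA}$). All these questions are in $\Sigma^P_2$ and can be asked in parallel. By Proposition \ref{prop:global}, the replies for the least attained cost decide the problem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:simulate}]
\emph{A normal form.} Take a machine for the complement of $L$ that asks fewer than $|A|^m$ parallel queries to a $\Sigma^P_2$ oracle. Identify the numbers $i<|A|^m$ with $m$-tuples $\bar\imath$. Define two sets in $\Sigma^P_2$:
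\begin{itemize}
\item $(A,\bar\imath)\in B_1$ iff there is a set of exactly $i$ of the queries, all with answer yes, such that the machine accepts when it is told yes for just those queries;
\item $(A,\bar\imath)\in B_2$ iff at least $i+1$ of the queries have answer yes.
\end{itemize}
Then $(A,\bar\imath)\in B_1\sm B_2$ iff $i$ is the actual number of positive answers and the machine accepts. Hence
\begin{equation}\label{eq:census}
A\in L\iff\text{for all }\bar\imath,\ \ (A,\bar\imath)\notin B_2\text{ implies }(A,\bar\imath)\notin B_1 .
\end{equation}
By Stockmeyer's theorem, each $B_j$ is defined by a formula $\exists X\forall Y\varphi_j(\bar\imath)$.

\smallskip
\emph{The peer $\pQ$.} For $j=1,2$, take items 1--3 of Definition \ref{def:sat} for $\varphi_j$, treating $\bar\imath$ as parameters and using disjoint non-input predicates for the two values of $j$. Give every non-input atom the additional arguments $\bar\imath$, with the corresponding $\nit{dom}$ atoms in rule bodies. Treat equality as an input relation, and replace each negated input atom by an atom for the complementary relation. Read the resulting positive rules as UDECs, and add
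\begin{equation}\label{eq:flag}
\sat_j(\bar\imath)\wedge F_j(\bar\imath)\to\mathbf{false}\qquad(j=1,2).
\end{equation}
These are all the constraints of $\pQ$. Its database consists of the set $I$ of input facts described in the statement, and all the atoms $F_j(\bar\imath)$. The atoms that occur in heads of the rules for $\varphi_j$ with parameter value $\bar\imath$ form the \emph{component} $(j,\bar\imath)$. Different components are disjoint, and each ground constraint involves only one of them.

The chase is null-free, so the solutions for $\pQ$ are the admissible instances with $\subseteq$-minimal difference. The chase adds no input atoms. It contains both head atoms of each instantiation of item 1 over $A$, since these instantiations are initially violated, and it is closed under items 2 and 3. So it includes every set $M_X$ in every component. The empty instance is admissible, so $\pQ$ has a solution. We claim that
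\begin{equation}\label{eq:claim}
F_j(\bar\imath)\notin\Core(\pQ,\DD_A)\iff(A,\bar\imath)\in B_j .
\end{equation}

Suppose that $X$ satisfies $\forall Y\varphi_j(\bar\imath)$. Let $J_0$ consist of $I$, the set $M_X$ in component $(j,\bar\imath)$, and a set of the form $M_{X'}$ in each other component. It has no $F$-atoms, and it is admissible. Choose a solution $J$ with $\Delta(J)\subseteq\Delta(J_0)$. Then $J$ includes $I$, and $I$ together with the $(j,\bar\imath)$-component of $J$ is a model of $\Pi^+$ contained in $M_X$. By Lemma \ref{lem:sat}(b), it equals $M_X$. So $\sat_j(\bar\imath)\in J$, and $F_j(\bar\imath)\notin J$ by (\ref{eq:flag}).

Conversely, let $J$ be a solution that omits $F_j(\bar\imath)$, and suppose that $(A,\bar\imath)\notin B_j$. Note that $J$ may also omit input facts. We have $\sat_j(\bar\imath)\in J$, since otherwise $F_j(\bar\imath)$ could be restored. Interpret each $Z$ in the list $X$ as $\{\bar a\mid Z(\bar\imath,\bar a)\in J\}$, and choose $Y$ that makes $\varphi_j(\bar\imath)$ false. By Lemma \ref{lem:sat}(a), $N=N_{X,Y}$ omits $\sat_j(\bar\imath)$.

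Obtain $J'$ from $J$ by intersecting its $(j,\bar\imath)$-component with $N$ and restoring $F_j(\bar\imath)$. Consider a ground rule of that component whose body holds in $J'$. The body holds in both $J$ and $N$, and there are three cases.
\begin{itemize}
\item The rule has one head atom. That atom is in both $J$ and $N$.
\item The rule is from item 1, for a predicate in $X$. Then $J$ contains a head atom, and by the definition of $X$ it contains the one that is in $N$.
\item The rule is from item 1, for a predicate in $Y$. Then $J$ contains both head atoms, by item 3 and $\sat_j(\bar\imath)\in J$. One of them is in $N$.
\end{itemize}
So $J'$ satisfies these rules. It also satisfies (\ref{eq:flag}) and the rules of the other components, and it lies within the chase. Since $\Delta(J')\subsetneq\Delta(J)$, we have a contradiction. This proves (\ref{eq:claim}).

\smallskip
\emph{The peer $\pP$.} Its only DEC is
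\[
\nit{Goal}(z)\wedge F_2(\bar\imath)\to F_1(\bar\imath).
\]
By (\ref{eq:census}) and (\ref{eq:claim}), its neighborhood instance satisfies this DEC iff $A\in L$. In that case, $\{\nit{Goal}(c)\}$ is its only solution. Otherwise, deleting just $\nit{Goal}(c)$ gives an admissible instance under either trust relationship. Its difference is a singleton, and the empty difference is not admissible. So $\emptyset\in\Sol(\pP,\DD_A)$, and $c$ is not a PCA.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complete}]
By the definition of $\Theta^P_3$, the following problem is complete for it under polynomial-time many-one reductions: given a list of $\exists\forall$ quantified Boolean formulas and a Boolean circuit, decide whether the circuit accepts their truth values. Let $L$ be this problem, with strings represented as ordered structures. The map $A\mapsto\DD_A$ is computable in polynomial time. Now apply Propositions \ref{prop:upper} and \ref{prop:simulate}, using closure under complement for $\mathsf{Solution}$.
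\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weak}]
Under (b), $\mathsf{Solution}$ is in $\Sigma^P_2$ for every schema: guess a model with the required output and check its stability. By Corollary \ref{cor:complete}, $\Pi^P_2\subseteq\Theta^P_3\subseteq\Sigma^P_2$, which gives (a).

Under (a), $\Theta^P_3=\Sigma^P_2$. Consider the structure on $V$ formed by $\DD$, the order facts, the constants in $V_0$, the restrictions of the built-ins used in the DECs, and a candidate solution $J$. The algorithm of Proposition \ref{prop:upper} needs only this structure. By Stockmeyer's theorem, $J\in\Sol(\pP,\DD)$ is therefore expressed by a sentence $\exists X\forall Y\varphi$. By Lemma \ref{lem:sat}, the program $\Pi[\varphi;(J,X),Y]$, with output $J$, satisfies (b).
\end{proof}

\subsection{The lower bound for order-free programs}

\begin{lemma}\label{lem:prime}
For $n\geq3$, $J_n$ is a solution for $\pP_0$ on $D_n$ iff $n$ is prime.
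\end{lemma}

\begin{proof}
For each $i\in[n]$, some instantiation of (\ref{c:gen}) with $x=i$ is violated in $D_n$, so $G(i)\in\nit{Ch}(D_n)$. Also, $J_n$ satisfies all the constraints. Hence it is admissible. Its difference consists of the atoms $G(i)$ and all the $R$-, $S$- and $U$-atoms of $D_n$.

Suppose that $n=ab$ with $a,b\geq2$. Identify $[n]$ with $\{1,\dots,a\}\times\{1,\dots,b\}$, and define the product $(i,j)(i',j')=(i,j')$. Let $J\subseteq D_n$ keep all $T$- and $R$-atoms, and just those $S$- and $U$-atoms whose arguments are of the form $(x,y,xy)$. If $y$ differs from $x$ in both coordinates, then $x,y,xy$ are distinct, which gives (\ref{c:wit}). The antecedent of (\ref{c:gen}) never holds, and the other constraints are immediate. Since $\Delta(J)\subsetneq\Delta(J_n)$, the instance $J_n$ is not a solution.

Conversely, let $J$ be admissible with $J\prec_{D_n}J_n$. As $\Delta(J_n)$ has no $T$-atoms, neither has $\Delta(J)$.

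Suppose that $J$ has a $G$-atom. Then it has no $S$-atom, by (\ref{c:den}), which has no relevant variables. By (\ref{c:total}) and (\ref{c:incl}), it has no $R$- or $U$-atom of $D_n$. By (\ref{c:or}), it has every $G(i)$. So $\Delta(J_n)\subseteq\Delta(J)$, which is incompatible with $J\prec_{D_n}J_n$. Thus $J$ has no $G$-atom, and by (\ref{c:or}) it has every $R(i,j)$.

An $S$- or $U$-atom in $J\sm D_n$ belongs to $\Delta(J)\sm\Delta(J_n)$. It is therefore $\sqsubset$-below an atom of $\Delta(J_n)\sm\Delta(J)$, and that atom lies in $J\cap D_n$. Hence, for arguments in $[n]$, (\ref{c:total}) and (\ref{c:wit}) have witnesses in $J\cap D_n$. By (\ref{c:total}) and (\ref{c:fd})--(\ref{c:band}), the $S$-atoms of $J\cap D_n$ form the graph of a binary operation on $A=[n]$ with
\[
xx=x,\qquad(xy)(uv)=xv.
\]
By (\ref{c:wit}) and (\ref{c:incl}), some product $xy$ differs from both $x$ and $y$.

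We finish with the usual decomposition of a rectangular band. Fix $e\in A$, and map $x$ to $(xe,ex)\in Ae\times eA$. The map is injective, because $(xe)(ex)=x$. It is surjective, because $(xy)e=(xy)(ee)=xe$ and $e(xy)=(ee)(xy)=ey$. So $n=|Ae|\cdot|eA|$. Since $xy=(xe)(ey)$, the case $|Ae|=1$ would give $xy=y$ for all $x,y$, and the case $|eA|=1$ would give $xy=x$. Hence $n$ is composite.
\end{proof}

The \emph{support} of a permutation is the set of points it moves. We need three known facts.
\begin{itemize}
\item[(F1)] If every non-identity element of a group $\Lambda\leq\Sym(n)$ moves at least $\mu$ points, then $|\Lambda|\leq\max\{n^{10n/\mu},2^{10n}\}$ \cite[Theorem A]{KPS}.
\item[(F2)] For all $\mu$ and $m$, every sufficiently large family of sets of size less than $\mu$ has $m$ members whose pairwise intersections all coincide (the sunflower lemma \cite{ER}).
\item[(F3)] If all the orbits of a permutation group are infinite and $F$ is a finite set of points, then $\gamma(F)\cap F=\emptyset$ for some element $\gamma$ of the group (the separation lemma \cite{Neu}).
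\end{itemize}

By \emph{blocks} we mean pairwise disjoint tuples of distinct points, all of the same positive length. A permutation of the blocks acts on points by mapping tuples to tuples coordinatewise, and fixing all points outside the blocks.

\begin{lemma}\label{lem:group}
Let $h\geq5$ and $\varepsilon>0$. For all sufficiently large $n$, every $\Lambda\leq\Sym(n)$ with $|\Lambda|\geq n^{\varepsilon n}$ contains all the even permutations of some $h$ blocks.
\end{lemma}

\begin{proof}
\emph{Step 1: elements of small support.} Fix an integer $\mu>10/\varepsilon$. Join distinct points $x,y$ by an edge if $g(x)=y$ for some $g\in\Lambda$ that moves fewer than $\mu$ points. If the maximum degree of this graph is $d$, color it properly with $d+1$ colors. The subgroup that preserves each color class has index at most $(d+1)^n$, and its non-identity elements move at least $\mu$ points. By (F1),
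\[
n^{\varepsilon n}\leq(d+1)^n\max\{n^{10n/\mu},2^{10n}\}.
\]
So $d$ tends to infinity with $n$, uniformly in $\Lambda$.

\smallskip
\emph{Step 2: copies of one pattern.} Take a point $x$ of degree $d$. For each point $y$ adjacent to it, choose an element that sends $x$ to $y$ and moves fewer than $\mu$ points. A support is shared by fewer than $\mu$ of these elements, since it contains the corresponding points $y$.

By (F2), unboundedly many of the chosen elements have supports $Z\cup B_i$, with $x\in Z$ and with $Z,B_1,B_2,\dots$ pairwise disjoint. Discard the fewer than $\mu$ elements that send $x$ into $Z$.

A \emph{pattern} is a permutation $g$ of a disjoint union $Z\cup B$, of size less than $\mu$, that sends some point of $Z$ into $B$. Up to renaming there are finitely many patterns. By the pigeonhole principle, the following holds for any prescribed $m$ and all large $n$. After renaming points, $\Lambda$ contains elements $g_1,\dots,g_m$ such that $g_i$ acts on $Z\cup(B\times\{i\})$ as a copy of one fixed pattern $g$, and fixes all other points.

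It now suffices to find the required permutations in the group $\Gamma$ generated by infinitely many such copies $g_1,g_2,\dots$. Indeed, finitely many elements of $\Gamma$ involve only finitely many generators, and we can choose one $m$ that suffices for all patterns.

\smallskip
\emph{Step 3: commutators.} Let $Z'\subseteq Z$ and $B'\subseteq B$ consist of the points on those cycles of $g$ that meet both $Z$ and $B$. Then $B'\neq\emptyset$. The set $\Omega=Z'\cup(B'\times\{1,2,\dots\})$ is $\Gamma$-invariant.

Outside $\Omega$ the generators commute: they agree on $Z\sm Z'$, and elsewhere they have disjoint supports. So the commutator subgroup $[\Gamma,\Gamma]$ fixes every point outside $\Omega$.

Let $\Gamma_\Omega$ be the group induced on $\Omega$. Each of its orbits meets $Z'$, and hence every $B'\times\{i\}$, so it is infinite. Take the blocks $B'\times\{i\}$ for $i\leq h$, all listed in the same order, and let $F$ be their union. By (F3), some $\gamma\in\Gamma_\Omega$ has $\gamma(F)\cap F=\emptyset$.

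Let $s,t$ be permutations of these blocks. They normalize $\Gamma_\Omega$, since conjugation by them permutes its generators. The element $w=\gamma s^{-1}\gamma^{-1}$ has its support in $\gamma(F)$, so it commutes with $t$. Put $c=sw=(s\gamma s^{-1})\gamma^{-1}\in\Gamma_\Omega$. Then
\[
sts^{-1}t^{-1}=c\,(tc^{-1}t^{-1})\in\Gamma_\Omega .
\]
The commutators of $\Sym(h)$ generate $\Alt(h)$, so $\Gamma_\Omega$ contains all the even permutations of the blocks.

For $h\geq5$, $\Alt(h)$ is its own commutator subgroup. Each even permutation of the blocks is therefore the restriction to $\Omega$ of an element of $[\Gamma,\Gamma]$. That element fixes all points outside $\Omega$, as required.
\end{proof}

\begin{lemma}\label{lem:clone}
Let $\Pi$ be order-free, and let the sets $[n]$ avoid its constants. Let $k\geq3$ bound its arities and the number of variables in each of its rules, and put $h=k+2$. Let $M$ be a stable model of $\Pi$ on $D_n$ with $D_M=J_n$. Suppose that $M$ is invariant under the even permutations of $h$ blocks of length $p$ in $[n]$. Then, for $n'=n(p+1)$, $\Pi$ has a stable model $M'$ on $D_{n'}$ with $D_{M'}=J_{n'}$.
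\end{lemma}

\begin{proof}
An atom mentions at most $k$ blocks, so it is fixed by the transposition of two other blocks. Every permutation of the blocks thus acts on that atom as some even permutation does. Hence $M$ is invariant under all permutations of the blocks.

Add $n$ new blocks of length $p$, obtaining $[n']$. For each set $I$ of $h$ blocks, old or new, let $\mathcal A_I$ be the set of ground atoms that mention no block outside $I$. Let $M_I\subseteq\mathcal A_I$ be the image of $M$ under a bijection from the old blocks to $I$, with all constants outside the blocks fixed. By invariance, $M_I$ does not depend on the bijection.

Since the only built-ins are $=$ and $\neq$, such a renaming preserves stability. So $M_I$ is a stable model of $\Pi$ on $D_{n'}\cap\mathcal A_I$, which is a renamed copy of $D_n$.

For two sets $I,I'$, the bijections can be chosen so that their inverses agree on $I\cap I'$. Hence $M_I$ and $M_{I'}$ agree on $\mathcal A_I\cap\mathcal A_{I'}$. Therefore $M'=\bigcup_I M_I$ satisfies
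\begin{equation}\label{eq:restrict}
M'\cap\mathcal A_I=M_I\qquad\text{for every }I.
\end{equation}
Each ground rule or fact for $D_{n'}$ mentions at most $k$ blocks, so it belongs to the ground program of one of the copies. By (\ref{eq:restrict}), $M'$ is a model.

Suppose that $N\subsetneq M'$ is a model of the reduct with respect to $M'$. Choose $I$ such that $\mathcal A_I$ contains an atom of $M'\sm N$. By (\ref{eq:restrict}), the reduct of the copy for $I$ with respect to $M_I$ is part of the reduct with respect to $M'$, and it uses only atoms of $\mathcal A_I$. It is therefore satisfied by $N\cap\mathcal A_I\subsetneq M_I$, contradicting the stability of $M_I$.

So $M'$ is stable. Its output is the union of the renamed copies of $J_n$, which is $J_{n'}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
Choose $h$ as in Lemma \ref{lem:clone}, and let $n$ be a prime that is large enough for Lemma \ref{lem:group}. By Lemma \ref{lem:prime}, $\Pi$ has a stable model $M$ on $D_n$ with $D_M=J_n$. Let $\Lambda$ be the group of permutations of $[n]$ that leave $M$ invariant.

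If $|\Lambda|\geq n^{\varepsilon n}$, Lemmas \ref{lem:group} and \ref{lem:clone} give a stable model on $D_{n'}$ with output $J_{n'}$, where $n'=n(p+1)$ is composite. By Lemma \ref{lem:prime}, that output is not a solution, contrary to the assumption on $\Pi$. Hence $|\Lambda|<n^{\varepsilon n}$.

Every permutation of $[n]$ preserves $\Pi$, $D_n$ and $J_n$, so it maps $M$ to a stable model with output $J_n$. The orbit of $M$ consists of $n!/|\Lambda|>n!/n^{\varepsilon n}$ such models.
\end{proof}

\end{document}
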